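# An Error Floor for the Explicit Penalized Empirical Likelihood Classifier: Application to POS-Tagging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Issouani, Bertail, Dumont and Zetlaoui tag words with an explicit approximation of the Lagrange multiplier of a ridge-penalized generalized empirical likelihood (GEL). Their constraint asks a random training sample to match the feature mean of the corpus it was drawn from. This constraint is true, so the population multiplier is zero. We ask how accurate such a tagger can be. For every corpus, every feature map and every positive penalty that does not depend on the split, its expected error over the corpus is at least $ce^{-CQ}$. Here $Q$ is the sum of the squared ridge leverages, and $c,C$ depend only on the training fraction $p$. For $p\ge 1/2$ and large corpora of effective dimension at most $D$, the least possible error is $p^D$ up to a polynomial factor. When the leverages are uniformly small and $Q$ is bounded, we identify what the exact multiplier learns, for every smooth divergence: the regression of a leverage score on the features. Under an additional Lindeberg condition, the best limiting accuracy of the explicit tagger with a 75/25 split is $\Phi(\sqrt{Q/3})$. We give corpora with binary features that attain this value, and on which the exact empirical likelihood tagger is right half of the time.

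## 1 Introduction

### 1.1 Some references on the multiplier of a true constraint

In empirical likelihood, the multiplier attached to a true moment constraint is usually a technical device. One shows that it is small and then expands the likelihood ratio (see Owen (2001) [14], and Hjort et al. (2009) [7] in growing dimension). Its mean has been studied in several forms. In fixed dimension, Newey and Smith (2004) [12] showed that GEL has a bias term governed by the third derivative of the divergence, which vanishes for empirical likelihood. In a finite population, the multiplier is that of the calibration estimators of Deville and Särndal (1992) [3]. For least squares adjustment with many covariates, Lei and Ding (2021) [10] isolated a bias expressed through leverages. Dereziński and Warmuth (2018) [2] and Dereziński and Mahoney (2019) [1] showed that weighting samples by a determinant removes such biases exactly.

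A classifier depends on the *signs* of linear forms in the multiplier, and less is known about these. With one constraint, the question is how often a random $k$-subset of $N$ numbers with zero total has a nonnegative sum. The probability is at least $k/N$ when $k$ divides $N$ (Manickam and Singhi (1988) [11]) and when $N\ge4k$ (the Manickam–Miklós–Singhi conjecture, recently settled; see Fan and Chen (2026) [4]). With $d$ constraints, the sign is that of a polynomial of degree at most $d$ in the sampling indicators. For centered polynomials of independent indicators, hypercontractivity gives a bound $e^{-Cd}$ (O'Donnell (2014) [13], Chapters 9 and 10). This is of no use when $d$ is very large.

### 1.2 POS-Tagging

Issouani et al. (2025) [8] split a tagged corpus into a training sample and a test sample. They compute the penalized multiplier that moves the training mean of the features towards the mean of the whole corpus, and use it as the weight vector of a tagger. They report accuracies of 98% and 95% on the two samples.

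The two means estimate the same quantity, so this weight vector estimates zero. Can it tag well, and if so, what has it learned?

We show that it can, but only when the sum $Q$ of the squared leverages is large. Our main result, Theorem 2.1, bounds from below the probability of each sign. It holds at every sample size, with no assumption on the features. It replaces the dimension $d$ by $Q\le d$, and it is attained up to a polynomial factor when the training fraction is at least $1/2$. We know of no earlier dimension-free bound of this kind. The proof starts from the determinantal identity of [1, 2]. The new steps are a second moment bound in terms of the squared leverages and an exact covariance formula for samples of fixed size.

Theorem 2.2 treats all smooth divergences when the leverages are small. It joins the effects found in [10] and [12], with a penalty and without a condition on $d$. Section 3 derives the error floors and constructs corpora attaining them. The proofs are in the Appendix.

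## 2 The penalized multiplier under a true constraint

### 2.1 A brief overview of the method

Fix a corpus $(x_i,t_i)_{i\le N}$ of contexts and tags, and a feature map $f$ with values in $\mathbb R^d$. Put
$$\hat\mu_N=\frac1N\sum_{i=1}^N f(x_i,t_i),\qquad g_i=f(x_i,t_i)-\hat\mu_N,\qquad\text{so that}\quad \sum_{i=1}^N g_i=0 .$$
The training sample $\mathcal I$ is a uniform subset of size $n=pN$, with $0<p<1$. It is the only source of randomness. We write
$$\xi_i=\mathbf 1_{\{i\in\mathcal I\}},\qquad \varepsilon_i=\frac{\xi_i}{p}-1,\qquad \tau=\operatorname{Var}(\varepsilon_i)=\frac{1-p}{p}.$$
The penalty $\rho>0$ may depend on the corpus but not on $\mathcal I$.

For a convex function $\varphi$, the penalized dual program of [8] defines
$$\hat\lambda_\varphi=\operatorname*{argmax}_{\lambda\in\mathbb R^d}\Big\{-\frac1n\sum_{i\in\mathcal I}\big(\lambda^\top g_i+\varphi(\lambda^\top g_i)\big)-\frac\rho2\|\lambda\|^2\Big\}.\tag{1}$$
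The *explicit multiplier*, which equals $\hat\lambda_\varphi$ for $\varphi(x)=x^2/2$, is
$$\hat\lambda=-(S_n^2+\rho I)^{-1}\bar g_n,\qquad \bar g_n=\frac1n\sum_{i\in\mathcal I}g_i,\qquad S_n^2=\frac1n\sum_{i\in\mathcal I}g_ig_i^\top.\tag{2}$$
The tagger assigns to a context $x$ the tag $t$ that maximizes $\hat\lambda^\top f(x,t)$. Some displays of [8] carry the exponent $-2$ on $S_n^2+\rho I$. We read it as the inverse, in agreement with Theorem 2.2 of that paper.

"Method 2" of [8] replaces $\hat\mu_N$ by the mean $\tilde\theta$ of a second corpus. If the two corpora are i.i.d. from one source, then conditionally on their union they form a uniform split, and this method gives the same tagger. Indeed, the training mean minus $\tilde\theta$ is $\bar g_n/(1-p)$. By the Sherman–Morrison formula, both multipliers are positive multiples of $-(S_n^2-\bar g_n\bar g_n^\top+\rho I)^{-1}\bar g_n$.

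### 2.2 Leverages and effective dimensions

Define
$$M=\sum_{i=1}^N g_ig_i^\top+N\rho I,\qquad H_{ij}=g_i^\top M^{-1}g_j,\qquad h_i=H_{ii},\qquad k_i=(H^2)_{ii}.$$
Then $0\preceq H\preceq I$ and $0\le k_i\le h_i<1$. The $h_i$ are the ridge leverages. If the $\mu_j$ are the eigenvalues of the corpus covariance matrix, then
$$d_\rho:=\sum_i h_i=\sum_j\frac{\mu_j}{\mu_j+\rho},\qquad \sum_i k_i=\sum_j\Big(\frac{\mu_j}{\mu_j+\rho}\Big)^2 .$$
Thus $h$ and $k$ distribute the two effective dimensions of [8] among the tokens. The quantity that governs our problem is
$$Q=\sum_{i=1}^N h_i^2,\qquad\text{which satisfies}\quad \frac{d_\rho^2}{N}\le Q\le d_\rho\le d .\tag{3}$$

To a contrast $a\in\mathbb R^d$ we associate the vector $u\in\mathbb R^N$ with coordinates $u_i=a^\top M^{-1}g_i$. These sum to zero. We have $u=0$ exactly when $a$ is orthogonal to all the $g_i$. In that case $a^\top\hat\lambda_\varphi=0$ for every split, since $\hat\lambda_\varphi$ lies in the span of the $g_i$.

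### 2.3 The sign of the explicit multiplier in any dimension

**Theorem 2.1.** *There are constants $c,C>0$, depending only on $p$, with the following property. For all $N$ and $d$, all $g_1,\dots,g_N\in\mathbb R^d$ with zero sum, all $\rho>0$ and all contrasts $a$ with $u\neq0$,*
$$\mathbb P\big(a^\top\hat\lambda<0\big)\ \ge\ \frac{c\,e^{-Cd_\rho^2/N}}{(1+Q)^5}\ \prod_{i=1}^N\frac1{1+\tau h_i^2}.\tag{4}$$
*In particular, after a change of constants, $\mathbb P(a^\top\hat\lambda<0)\ge ce^{-CQ}$.*

Replacing $a$ by $-a$ gives the same bound for the other sign, so the result does not depend on a sign convention for the multiplier. It allows $d>N$, leverages close to one and a singular $S_n^2$.

### 2.4 General divergences with small leverages

Consider now a sequence of corpora, penalties and contrasts, with $N\to\infty$ and $p$ fixed. The dimension is arbitrary. We use the following assumptions.

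**A1** The function $\varphi:\mathbb R\to(-\infty,+\infty]$ is fixed, convex and lower semicontinuous. It is $C^4$ near $0$, with $\varphi(0)=\varphi^{(1)}(0)=0$ and $\varphi^{(2)}(0)=1$.

**A2** $\max_i h_i\to0$, and $Q$ stays bounded.

**A3** (Lindeberg condition) $\max_i|u_i|/\|u\|\to0$.

Define the *leverage score* $\ell\in\mathbb R^N$ of the divergence by
$$\ell_i=h_i-\tfrac12\varphi^{(3)}(0)\,k_i .$$

**Theorem 2.2.** *Under **A1** and **A2**, for every sequence of contrasts with $u\ne0$,*
$$a^\top\hat\lambda_\varphi=-\sum_{i=1}^N\varepsilon_iu_i+\tau\langle u,\ell\rangle+o_{\mathbb P}(\|u\|).\tag{5}$$
*If **A3** also holds, then, with $\Phi$ the standard normal distribution function,*
$$\mathbb P\big(a^\top\hat\lambda_\varphi\le0\big)=\Phi\Big(-\sqrt\tau\,\frac{\langle u,\ell\rangle}{\|u\|}\Big)+o(1).\tag{6}$$

The first term of (5) is centered sampling noise. The second is $\tau a^\top\lambda^\circ$, where
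$$\lambda^\circ=M^{-1}\sum_i\ell_ig_i$$
is the coefficient of the ridge regression of $\ell$ on the centered features. So the multiplier learns to predict leverage. In this regime a contrast has the right sign more than half of the time only if the true tag has a larger predicted leverage score than its rival. Table 1 gives $\ell$ for the usual divergences.

## 3 Application to POS-Tagging

### 3.1 Error floors

Assume that there are at least two tags. A token $(x,t)$ is *correctly tagged* by $\lambda$ if $\lambda^\top(f(x,t)-f(x,t'))>0$ for every $t'\neq t$, so that ties count as errors. Let $\mathrm{Err}$ be the expected proportion of the $N$ tokens that $\hat\lambda$ does not tag correctly, and let $\mathrm{Err}_\varphi$ be the same quantity for $\hat\lambda_\varphi$. In terms of the expected training and test errors,
$$\mathrm{Err}=p\,\mathrm{Err}_{\rm train}+(1-p)\,\mathrm{Err}_{\rm test}.$$

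**Corollary 3.1.**

*(i) For every corpus, feature map and $\rho>0$, $\mathrm{Err}$ is at least the right-hand side of (4), and hence at least $ce^{-CQ}$. So is the probability of error on any fixed token outside the corpus.*

*(ii) If $p\ge1/2$ and $d_\rho\le D\le\sqrt N$, then $\mathrm{Err}\ge c\,(1+D)^{-5}p^{D}$.*

*(iii) Assume **A1** and **A2**. Assume also that all but $o(N)$ tokens have a rival tag whose contrast satisfies **A3**, uniformly over these tokens. Then*
$$\mathrm{Err}_\varphi\ge\Phi(-\sqrt\tau\,\|\ell\|)-o(1).$$
*If $0\le\varphi^{(3)}(0)\le4$, this is at least $\Phi(-\sqrt{\tau Q})-o(1)$.*

For example, suppose that the features are binary and that at most $s$ of them are active per token. Then $\|g_i\|^2\le2s$, so $Q\le4s^2/(N\rho^2)$. By (i), every penalty $\rho\ge s/\sqrt N$ leaves an error bounded away from zero, whatever the corpus and the dictionary.

Suppose instead that $d$ is fixed, the features are bounded and the corpus covariance is bounded below by a positive multiple of $I$. Then $Q=O(1/N)$, and **A3** holds uniformly in $a\ne0$. By (iii), the limiting accuracy is at most $1/2$ for every divergence satisfying **A1**.

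### 3.2 Corpora that attain the floors

Take two tags A and B, and $m+3$ properties of the context. Feature $l$ equals one when property $l$ holds and the tag is A, except that feature 3 requires the tag B. We define two corpora $\mathcal C^+(m,r,N)$ and $\mathcal C^-(m,r,N)$, each with $m+3$ types of tokens.

- For $l=1,2,3$, a token of type $l$ has property $l$ only. Its tag is A if $l\le2$ and B if $l=3$. These *common* types share $N-mr$ tokens as evenly as possible.
- For $l=4,\dots,m+3$, there are $r$ tokens of the *rare* type $l$. They have tag A and property $l$. In $\mathcal C^+$ they also have properties 1 and 2.

The features are exactly the (property, tag) pairs seen in the corpus. In both corpora the context determines the tag, and the wrong tag has feature vector zero.

**Theorem 3.1.**

*(i) Fix $m\ge1$, and take the corpus $\mathcal C^+(m,1,N)$ with $\rho=1/(mN)$. Then $Q\le d_\rho\le m+2$, and $\mathrm{Err}\to p^m$ as $N\to\infty$.*

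*(ii) Let $r\to\infty$, $m/r\to q\in(0,\infty)$ and $N/(mr)\to\infty$, and let $\rho\to0$ fast enough. Then $Q\to q$ on $\mathcal C^\pm(m,r,N)$. For every $\varphi$ satisfying **A1**, the assumptions of Corollary 3.1(iii) hold, and*
$$\mathrm{Err}_\varphi\longrightarrow\Phi\Big(\mp\big(1-\tfrac12\varphi^{(3)}(0)\big)\sqrt{\tau q}\Big).$$

*In both parts, the expected training and test errors have the same limit as the overall error.*

By (i), the bound $p^D$ of Corollary 3.1(ii) is optimal up to the polynomial factor, and so is the product in (4) for $p\ge1/2$. By (ii), the bound $\Phi(-\sqrt{\tau Q})$ is attained by the explicit tagger.

Part (ii) also shows how fragile this success is. For large $q$, the explicit tagger is almost always right on $\mathcal C^+$ and almost always wrong on $\mathcal C^-$, although the two corpora differ in a vanishing fraction of their contexts. On both, the exact empirical likelihood multiplier, for which $\varphi^{(3)}(0)=2$, is right half of the time. The whole gain on $\mathcal C^+$ therefore comes from the difference between that multiplier and its explicit approximation.

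### 3.3 Comments on the Penn Treebank experiment

The test error alone has no floor, because $\hat\mu_N$ contains the test tags. Suppose that all contexts are distinct, and that each token has its own feature, active for its true tag only. By symmetry, $\hat\lambda$ takes one value on the training coordinates and another on the test coordinates. Its coordinates sum to zero and $\hat\lambda^\top\bar g_n<0$, so the first value is negative and the second is positive. The test accuracy is then 100% and the training accuracy is 0%, for any $\rho>0$ and any assignment of tags. This is why our floors concern the whole corpus or new tokens.

The figures of [8] correspond to $p=3/4$ and an overall accuracy of 97.25%. In the regime of Corollary 3.1(iii), this requires $Q$ to be at least about 11. We have not computed $Q$ for those data. Moreover, the penalty in [8] is estimated from the training sample, a case that our theorems do not cover. We therefore draw no conclusion about the reported figures themselves.

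## Appendix

### Appendix 1: The usual divergences

In the Cressie–Read family of [8], $\varphi_\alpha^{(3)}(0)=2-\alpha$. The last column below is the limiting accuracy on $\mathcal C^+$ in Theorem 3.1(ii), for $p=3/4$ and $q=12$.

| Divergence | $\alpha$ | $\varphi(x)$ | $\ell_i$ | Accuracy |
|---|---|---|---|---|
| $\chi^2$ (explicit) | $2$ | $x^2/2$ | $h_i$ | 97.7% |
| Relative entropy | $1$ | $e^x-1-x$ | $h_i-k_i/2$ | 84.1% |
| Hellinger | $1/2$ | $x^2/(2-x)$ | $h_i-3k_i/4$ | 69.1% |
| Kullback | $0$ | $-\log(1-x)-x$ | $h_i-k_i$ | 50% |

Table 1: Leverage scores and limiting accuracies.

### Appendix 2: Proofs

Constants $c,C$ may change from line to line. They depend only on $p$, and also on $\varphi$ in the proof of Theorem 2.2. We write $\mathbb E$ for expectation under the uniform split, and $\mathbb E_w$ for expectation when the $\xi_i$ are independent Bernoulli$(w)$ variables. In both cases $\varepsilon_i=\xi_i/p-1$. For $T\subset\{1,\dots,N\}$, put $\varepsilon_T=\prod_{i\in T}\varepsilon_i$. Under $\mathbb E_p$ these monomials are orthogonal, with $\mathbb E_p\varepsilon_T^2=\tau^{|T|}$.

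#### Three lemmas on samples of fixed size

**Lemma 1.** *If two functions $G,G'$ of $\xi$ satisfy $\mathbb E_wG=\mathbb E_wG'$ for all $w\in(0,1)$, then $\mathbb EG=\mathbb EG'$.*

*Proof.* We have $\mathbb E_wG=\sum_j\binom Njw^j(1-w)^{N-j}\bar G_j$, where $\bar G_j$ is the mean of $G$ over samples of size $j$. The polynomials $w^j(1-w)^{N-j}$ are linearly independent. ∎

Comparisons between fixed-size and independent sampling are developed by Filmus and Mossel (2019) [5]. We need one that is valid in every degree, with only a polynomial loss.

**Lemma 2.** *Let $G=\sum_{|T|=m}c_T\varepsilon_T$, with coefficients in a Euclidean space. Then*
$$\mathbb E\|G\|^2\le C\sqrt{m+1}\ \mathbb E_p\|G\|^2 .$$
*Consequently, $\mathbb E\|G\|^2\le C\,\mathbb E_p\|G\|^2$ for every polynomial $G$ of degree at most 3 in $\varepsilon$.*

*Proof.* We may assume $m\ge1$. Let $U$ be a set of $N-j$ indices. The law of $(\xi_i)_{i\in U}$ under the uniform split has density
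$$\frac{\mathbb P\big(\mathrm{Bin}(j,p)=n-\sum_{i\in U}\xi_i\big)}{\mathbb P\big(\mathrm{Bin}(N,p)=n\big)}\le C\sqrt{\frac{N+1}{j+1}}$$
with respect to the Bernoulli$(p)$ product law. The inequality follows from Stirling's formula. Let $G_U$ be the sum of the terms of $G$ with $T\subset U$. By orthogonality,
$$\mathbb E\|G_U\|^2\le C\sqrt{\frac{N+1}{j+1}}\ \mathbb E_p\|G\|^2 .$$
Now choose $U$ at random, omitting each index independently with probability $\delta=1/(m+1)$. The average of $G_U$ over $U$ is $(1-\delta)^mG$, and $(1-\delta)^m\ge e^{-1}$. The average of $(N+1)/(j+1)$ is at most $1/\delta$. Two applications of Jensen's inequality give the first claim.

Since $\varepsilon_i^2$ is an affine function of $\varepsilon_i$, a polynomial of degree at most 3 is a sum of at most four polynomials of the above form. They are orthogonal under $\mathbb E_p$, which gives the second claim. ∎

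**Lemma 3.** *Let $L=\sum_iu_i\varepsilon_i$ with $\|u\|=1$. Then $\mathbb E[L^2\mathbf 1_{\{|L|>R\}}]\le Ce^{-p^2R^2/2}$ for all $R\ge0$.*

*Proof.* The $\xi_i$ are negatively associated (Joag-Dev and Proschan (1983) [9]). Hence $\mathbb E\exp(\sum_i a_i\varepsilon_i)\le\prod_i\mathbb E\exp(a_i\varepsilon_i)$ whenever the $a_i$ have a common sign. By Hoeffding's lemma, this is at most $\exp(\sum_ia_i^2/(8p^2))$. Split $u$ into its positive and negative parts and apply the Cauchy–Schwarz inequality. This gives $\mathbb Ee^{sL}\le e^{s^2/(4p^2)}$ for all real $s$. Thus $\mathbb P(|L|>R)\le2e^{-p^2R^2}$, and the claim follows by integration. ∎

#### Change of variables

Put
$$z_i=M^{-1/2}g_i,\quad v=M^{-1/2}a,\quad B=\sum_iz_iz_i^\top,\quad b=\sum_i\varepsilon_iz_i,\quad \Delta=\sum_i\varepsilon_iz_iz_i^\top .$$
Then $H_{ij}=z_i^\top z_j$, $u_i=v^\top z_i$ and $\sum_iz_i=0$. The eigenvalues $\nu_j$ of $B$ lie in $[0,1)$ and sum to $d_\rho$. We rescale $a$ so that $\|u\|^2=v^\top Bv=1$, and set $L=v^\top b=\sum_iu_i\varepsilon_i$.

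We have $N(S_n^2+\rho I)=M^{1/2}(I+\Delta)M^{1/2}$ and $N\bar g_n=M^{1/2}b$. Hence $I+\Delta$ is positive definite, and
$$a^\top\hat\lambda=-v^\top(I+\Delta)^{-1}b .$$

#### Proof of Theorem 2.1

Let $\operatorname{adj}$ denote the adjugate, and define
$$F=v^\top\operatorname{adj}(I+\Delta)\,b=-\det(I+\Delta)\ a^\top\hat\lambda .$$
We must bound $\mathbb P(F>0)$ from below.

*Step 1: expansion of $F$.* By the matrix determinant lemma,
$$F=\det\Big(I+\sum_i\varepsilon_iz_i(z_i+v)^\top\Big)-\det\Big(I+\sum_i\varepsilon_iz_iz_i^\top\Big).$$
Use $\det(I+XY)=\det(I+YX)$ and expand in principal minors. With $H_T$ the principal submatrix of $H$ on $T$, we get
$$F=\sum_{T\neq\emptyset}c_T\varepsilon_T,\qquad c_T=\det(H_T+\mathbf 1u_T^\top)-\det H_T=\sum_{i,j\in T}u_i\operatorname{adj}(H_T)_{ij}.\tag{7}$$
In particular, $F$ is affine in each $\varepsilon_i$.

*Step 2: the second moment.* Let $\sigma_m$ be the $m$-th elementary symmetric polynomial of $h_1^2,\dots,h_N^2$, with $\sigma_0=1$ and $\sigma_{-1}=0$. Hadamard's inequality gives
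$$\sum_{|V|=m}(\det H_V)^2\le\sigma_m .$$
The diagonal entries of $\operatorname{adj}(H_T)$ are the minors $\det H_{T\setminus\{i\}}$. For $i\ne j$, put $V=T\setminus\{i,j\}$, and let $P_V$ be the orthogonal projector onto $\{z_l:l\in V\}^\perp$. By the Schur complement formula,
$$|\operatorname{adj}(H_T)_{ij}|=\det(H_V)\,|z_j^\top P_Vz_i| ,$$
both sides being zero if $H_V$ is singular. Since $B\preceq I$,
$$\sum_{j=1}^N(z_j^\top P_Vz_i)^2\le\|P_Vz_i\|^2\le1 .$$
Apply the Cauchy–Schwarz inequality to the $m^2$ terms of $c_T$. For the off-diagonal terms, sum first over $j$, then over $V$, then over $i$. This gives
$$\sum_{|T|=m}c_T^2\le m^2\sum_{|T|=m}\ \sum_{i,j\in T}u_i^2\operatorname{adj}(H_T)_{ij}^2\le m^2(\sigma_{m-1}+\sigma_{m-2}).$$

Let $F_m$ be the part of degree $m$ in (7). By the Cauchy–Schwarz inequality and Lemma 2,
$$\mathbb EF^2\le\Big(\sum_{m\ge1}m^{-3/2}\Big)\sum_{m\ge1}m^{3/2}\,\mathbb EF_m^2\le C\sum_{m\ge1}m^4\tau^m(\sigma_{m-1}+\sigma_{m-2})\le C\sum_{j\ge0}(j+2)^4\tau^j\sigma_j .$$
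Put $\Pi=\prod_i(1+\tau h_i^2)=\sum_j\tau^j\sigma_j$. The weights $\tau^j\sigma_j/\Pi$ are the law of a sum of independent Bernoulli variables with total mean at most $\tau Q$. The $s$-th factorial moment of such a sum is at most $(\tau Q)^s$. Therefore
$$\mathbb EF^2\le C(1+Q)^4\,\Pi .\tag{8}$$

*Step 3: the mean, and the covariance with $L$.* Since $F$ is affine in each variable, $\mathbb E_wF$ is its value at the point $\varepsilon_1=\dots=\varepsilon_N=w/p-1$. This is the principle behind determinantal averaging [1]. At that point $b=0$ for *every* $w$, because the constraint is true. Lemma 1 then gives
$$\mathbb EF=0.\tag{9}$$

At the same point, $\partial F/\partial\varepsilon_i=v^\top\operatorname{adj}(I+(w/p-1)B)z_i$. By independence, the covariance of $F$ and $\varepsilon_i$ under $\mathbb E_w$ is this derivative multiplied by $w(1-w)/p^2$. Use $\sum_iu_iz_i=Bv$, and write $v_j$ for the coordinates of $v$ in an orthonormal eigenbasis of $B$. We obtain
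$$\mathbb E_w[FL]=\frac{w(1-w)}{p^2}\sum_jv_j^2\nu_j\prod_{l\ne j}\Big(1-\nu_l+\nu_l\frac wp\Big).$$

Define an auxiliary random integer $K$ as follows. Choose $j$ with probability $v_j^2\nu_j$, and then add independent Bernoulli$(\nu_l)$ variables over $l\neq j$. Write $\pi_s$ for the probability that $K=s$. The mean of $K$ is at most $d_\rho$, and $\pi_0>0$. Also $K\le N-2$, because $B$ has rank at most $N-1$. The last display reads
$$\mathbb E_w[FL]=\sum_{s=0}^{N-2}\pi_s\,p^{-s-2}\,w^{s+1}(1-w).$$
Now $w^{s+1}(1-w)=\mathbb E_w[\xi_1\cdots\xi_{s+1}(1-\xi_{s+2})]$. By Lemma 1,
$$\mathbb E[FL]=\sum_{s=0}^{N-2}\pi_s\,p^{-s-2}\,\frac{n(n-1)\cdots(n-s)\,(N-n)}{N(N-1)\cdots(N-s-1)} .\tag{10}$$
All terms are nonnegative and the first is positive. Thus $F$ is not identically zero on samples of size $n$, and (9) implies $\mathbb P(F>0)\ge2^{-N}$. If $d_\rho>n/4$, then $2^{-N}\ge e^{-Cd_\rho^2/N}$ and (4) follows.

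Assume from now on that $d_\rho\le n/4$. For $s\le n/2$, the coefficient of $\pi_s$ in (10) is at least
$$\tau\prod_{j=0}^s\Big(1-\frac jn\Big)\ge\tau e^{-2s^2/n}.$$
By Markov's inequality, $K\le2d_\rho$ with probability at least $1/2$. Hence
$$\mathbb E[FL]\ge\Gamma:=\frac\tau2\,e^{-8d_\rho^2/n}.\tag{11}$$

*Step 4: conclusion.* By (11) and Lemma 3, for every $R>0$,
$$\Gamma\le R\,\mathbb E|F|+C(\mathbb EF^2)^{1/2}e^{-p^2R^2/4}.$$
By (3) and (8), $\Gamma\ge ce^{-CQ}$ and $\mathbb EF^2\le Ce^{CQ}$. So the last term is at most $\Gamma/2$ when $R=C'\sqrt{1+Q}$, for a constant $C'$ depending only on $p$. Thus $\mathbb E|F|\ge\Gamma/(2R)$, and (9) gives $\mathbb EF^+\ge\Gamma/(4R)$. By the Cauchy–Schwarz inequality and (8),
$$\mathbb P(F>0)\ge\frac{(\mathbb EF^+)^2}{\mathbb EF^2}\ge\frac{c\,\Gamma^2}{(1+Q)^5\,\Pi}.$$
This is (4). The last assertion of the theorem follows from (3) and $\Pi\le e^{\tau Q}$. ∎

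#### Proof of Theorem 2.2

Put $\eta=\max_ih_i$ and $y_i=z_i^\top b=\sum_jH_{ij}\varepsilon_j$. We use repeatedly that $\sum_jH_{ij}^2=k_i\le h_i$, and that $\|\sum_ic_iz_i\|^2\le\sum_ic_i^2$ for real numbers $c_i$.

*Step 1: polynomial estimates.* We claim that
$$\sum_iy_i^4=O_{\mathbb P}(1),\qquad\sum_iy_i^6=o_{\mathbb P}(1),\qquad\|\Delta b\|=O_{\mathbb P}(1),\qquad\|\Delta\|_{\rm op}=o_{\mathbb P}(1),\tag{12}$$
$$\sum_i\varepsilon_iu_iy_i=\tau\langle u,h\rangle+o_{\mathbb P}(1),\qquad\sum_iu_iy_i^2=\tau\langle u,k\rangle+o_{\mathbb P}(1),\tag{13}$$
$$\Big\|\sum_i\varepsilon_iu_iz_i\Big\|=o_{\mathbb P}(1),\qquad\sum_i\varepsilon_iu_iy_i^2=o_{\mathbb P}(1).\tag{14}$$
By Lemma 2, second moments of polynomials of degree at most 3 may be bounded under $\mathbb E_p$. The $\varepsilon_j$ are then independent, centered and bounded, so $\mathbb E_py_i^4\le Ch_i^2$ and $\mathbb E_py_i^6\le Ch_i^3$. Summing gives $CQ$ and $C\eta Q$. This proves the first two claims of (12), and in particular $\max_i|y_i|=o_{\mathbb P}(1)$.

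For coefficients $A_{ij}$ in a Euclidean space, orthogonality gives
$$\mathbb E_p\Big\|\sum_{i,j}A_{ij}\varepsilon_i\varepsilon_j-\tau\sum_iA_{ii}\Big\|^2\le C\sum_{i,j}\|A_{ij}\|^2 .$$
We apply this four times.

- For $\Delta b$, take $A_{ij}=H_{ij}z_i$. Both $\|\sum_iA_{ii}\|^2$ and $\sum_{i,j}\|A_{ij}\|^2$ are at most $Q$.
- For $\Delta^2$, take $A_{ij}=H_{ij}z_iz_j^\top$ with the Frobenius norm. Both quantities equal $\sum_{i,j}h_ih_jH_{ij}^2\le\eta Q$, and $\|\Delta\|_{\rm op}^2\le\|\Delta^2\|_F$.
- For the first sum in (13), take $A=\operatorname{diag}(u)H$. Its trace is $\langle u,h\rangle$, and $\|A\|_F^2\le\eta$.
- For the second, take $A=H\operatorname{diag}(u)H$. Its trace is $\langle u,k\rangle$, and $\|A\|_F^2\le\eta$.

This proves (12) and (13). The first claim of (14) follows from $\mathbb E_p\|\sum_i\varepsilon_iu_iz_i\|^2\le\tau\eta$.

For the second claim, put $y_i'=y_i-h_i\varepsilon_i$, which does not depend on $\varepsilon_i$. Replacing $y_i$ by $y_i'$ changes the sum by at most
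$$C\sum_i|u_i|h_i(|y_i|+h_i)\le C\sqrt Q\,\big(\max_i|y_i|+\eta\big)=o_{\mathbb P}(1).$$
The term $\varepsilon_iu_iy_i'^2$ involves only monomials $\varepsilon_T$ with $i\in T$ and $|T|\le3$. Each monomial therefore occurs in at most three terms, and
$$\mathbb E_p\Big(\sum_i\varepsilon_iu_iy_i'^2\Big)^2\le3\tau\sum_iu_i^2\,\mathbb E_py_i'^4\le C\eta^2 .$$

*Step 2: localization.* By (1), $\hat\beta=M^{1/2}\hat\lambda_\varphi$ is the unique minimizer of the strongly convex, lower semicontinuous function
$$\Psi(\beta)=\sum_i(1+\varepsilon_i)\big(z_i^\top\beta+\varphi(z_i^\top\beta)\big)+\tfrac12\beta^\top(I-B)\beta .$$
Put $\psi(x)=\varphi^{(1)}(x)-x$. Wherever all the $z_i^\top\beta$ are small,
$$\nabla\Psi(\beta)=b+(I+\Delta)\beta+\sum_i(1+\varepsilon_i)\psi(z_i^\top\beta)z_i .\tag{15}$$
By (12), with probability tending to one,
$$\|\nabla\Psi(-b)\|\le\|\Delta b\|+C\Big(\sum_iy_i^4\Big)^{1/2}=O_{\mathbb P}(1).$$
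On the ball $\|\beta+b\|\le\eta^{-1/4}$ we have $\max_i|z_i^\top\beta|\le\max_i|y_i|+\eta^{1/4}=o_{\mathbb P}(1)$. Hence, with probability tending to one, $\varphi^{(2)}(z_i^\top\beta)\ge1/2$ throughout this ball, and there
$$\nabla^2\Psi\succeq\tfrac12(B+\Delta)+I-B\succeq\tfrac12(I+\Delta)\succeq\tfrac14I .$$
It follows that $\Psi(\beta)>\Psi(-b)$ at every point of the ball with $\|\beta+b\|>8\|\nabla\Psi(-b)\|$. The radius of the ball tends to infinity. By convexity, $\delta=\hat\beta+b$ satisfies $\|\delta\|=O_{\mathbb P}(1)$, and $\nabla\Psi(\hat\beta)=0$ with probability tending to one.

*Step 3: expansion.* Put $s_i=z_i^\top\hat\beta=-y_i+z_i^\top\delta$, so that $\max_i|s_i|=o_{\mathbb P}(1)$. By Taylor's formula, with probability tending to one,
$$\psi(s_i)=\tfrac12\varphi^{(3)}(0)y_i^2+R_i,\qquad|R_i|\le C(|s_i|+|y_i|)\,|z_i^\top\delta|+C|y_i|^3 .$$
Since $\sum_i(z_i^\top\delta)^2\le\|\delta\|^2$, we get $\sum_iR_i^2=o_{\mathbb P}(1)$. Take the scalar product of (15) with $v$ at $\beta=\hat\beta$:
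$$v^\top\hat\beta=-L+\sum_i\varepsilon_iu_iy_i-\Big(\sum_i\varepsilon_iu_iz_i\Big)^{\!\top}\delta-\tfrac12\varphi^{(3)}(0)\sum_i(1+\varepsilon_i)u_iy_i^2+o_{\mathbb P}(1).$$
As $v^\top\hat\beta=a^\top\hat\lambda_\varphi$, (13) and (14) give (5).

Finally, $\sum_iu_i=0$, $\|u\|=1$ and $p$ is fixed. If $\max_i|u_i|\to0$, the central limit theorem for simple random sampling (Hájek (1960) [6]) states that $L/\sqrt\tau$ converges in law to $\mathcal N(0,1)$. This gives (6). ∎

#### Proof of Corollary 3.1

For (i), choose a rival tag for each token and let $a$ be the corresponding contrast. If $u=0$, the token is never tagged correctly. Otherwise Theorem 2.1 applies.

For (ii), we have $\tau\le1$, so $h\mapsto\log(1+\tau h^2)$ is convex on $[0,1]$. It is therefore at most $h\log(1+\tau)=h\log(1/p)$. Hence $\prod_i(1+\tau h_i^2)^{-1}\ge p^{d_\rho}\ge p^D$. Moreover $Q\le D$ and $d_\rho^2/N\le1$.

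For (iii), (6) holds along every sequence of the given contrasts, and hence uniformly over them. Then use $\langle u,\ell\rangle\le\|u\|\,\|\ell\|$. If $0\le\varphi^{(3)}(0)\le4$, then $0\le k_i\le h_i$ gives $|\ell_i|\le h_i$. ∎

#### Proof of Theorem 3.1

Let $f_l$ be the feature vector of type $l$. Let $N_l$ and $n_l$ be its counts in the corpus and in the training sample. The $m+3$ vectors $f_l$ are linearly independent. They satisfy $\omega^\top f_l=1$, where $\omega=(1,1,1,\mp1,\dots,\mp1)$ in $\mathcal C^\pm$. Hence the $g_i$ span $\omega^\perp$, and $d_\rho\le m+2$.

For $\lambda\in\omega^\perp$, put $\zeta=\lambda^\top\hat\mu_N$ and $s_l=\lambda^\top f_l-\zeta$. Then $\sum_lN_ls_l=0$. A token of a common type $j\le3$ is correctly tagged exactly when $\lambda_j=s_j+\zeta>0$. For $l>3$, we have $\lambda_l=s_l-s_1-s_2-\zeta$ in $\mathcal C^+$, and $\lambda_l=s_l+\zeta$ in $\mathcal C^-$. The relation $\omega^\top\lambda=0$ becomes
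$$(m+3)\zeta=\begin{cases}\ \ \ \sum_{l>3}s_l-(m+1)(s_1+s_2)-s_3&\text{in }\mathcal C^+,\\[2pt] -\sum_{l>3}s_l-s_1-s_2-s_3&\text{in }\mathcal C^-.\end{cases}\tag{16}$$
In both parts of the theorem, each common type fills a fraction $1/3+o_{\mathbb P}(1)$ of the training sample and of the test sample. It is therefore enough to find the limiting error probability of each common type.

*Part (i).* Put $\kappa=n\rho=p/m$, and take $\lambda=\hat\lambda$ above. Comparing the objective (1) at $\hat\lambda$ and at $0$, and using $\sum_lN_ls_l=0$, gives
$$\sum_ln_ls_l^2+\kappa\|\hat\lambda\|^2\le2\sum_l|n_l-pN_l|\,|s_l| .$$
For $l\le3$ we have $n_l-pN_l=O_{\mathbb P}(\sqrt N)$. For $l>3$ we have $|n_l-pN_l|\le1$ and $|s_l|\le3\|\hat\lambda\|$. Since $m$ is fixed, it follows that $\|\hat\lambda\|=O_{\mathbb P}(1)$ and that $s_1,s_2,s_3$ are $O_{\mathbb P}(N^{-1/2})$.

Coordinate $l>3$ of the first order condition is
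$$n_l(1+s_l)-\frac1N\sum_jn_j(1+s_j)+\kappa\hat\lambda_l=0 .$$
The normalized sum tends to $p$ in probability, and $\hat\lambda_l=s_l-\zeta+o_{\mathbb P}(1)$. Thus
$$(n_l+\kappa)s_l=p-n_l+\kappa\zeta+o_{\mathbb P}(1).$$
Substituting in (16),
$$\Big(m+3-\sum_{l>3}\frac\kappa{n_l+\kappa}\Big)\zeta=\sum_{l>3}\frac{p-n_l}{n_l+\kappa}+o_{\mathbb P}(1).$$
The factor in front of $\zeta$ lies in $[3,m+3]$. If all $m$ rare tokens are in the training sample, the sum on the right equals $-m(1-p)/(1+\kappa)<0$. Otherwise it is at least $p/\kappa-(m-1)=1$.

Now $\hat\lambda_j=\zeta+o_{\mathbb P}(1)$ for $j\le3$. So, outside an event of vanishing probability, the common types are wrongly tagged exactly when all rare tokens are in the training sample. The probability of this event tends to $p^m$.

*Part (ii).* First fix the corpus and let $\rho\downarrow0$. Then $H$ tends to the orthogonal projector onto the space $W\subset\mathbb R^N$ of vectors that have zero sum and are constant on types. Both $h_i$ and $k_i$ therefore tend to
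$$h_i^0=\frac1{N_l}-\frac1N\qquad\text{for $i$ of type $l$}.$$
The contrast of a common type $j$ is the $j$-th coordinate vector. Its vector $u$ tends to the unique $u^0\in W$ such that $\sum_iu_i^0\lambda^\top g_i=\lambda_j$ for all $\lambda\in\omega^\perp$. By (16), $\lambda_j=\sum_lA_ls_l$, where
$$\sum_lA_l=0,\qquad|A_l|\le1\ \text{ for }l\le3,\qquad A_l=\pm\frac1{m+3}\ \text{ for }l>3 .$$
Hence $u_i^0=A_l/N_l$ for $i$ of type $l$.

Along the sequence of corpora, we have $\max_ih_i^0\to0$ and $\sum_i(h_i^0)^2=m/r+o(1)$. Also
$$\|u^0\|^2\sim\frac1{mr},\qquad\max_i|u_i^0|=O\Big(\frac1{mr}\Big),\qquad\langle u^0,h^0\rangle=\sum_l\frac{A_l}{N_l}\sim\pm\frac1r .$$
If $\rho\to0$ fast enough, the same relations hold with $u$ in place of $u^0$, and with $h$ or $k$ in place of $h^0$. Then **A2** holds with $Q\to q$, **A3** holds for the three common types, and
$$\frac{\langle u,\ell\rangle}{\|u\|}\longrightarrow\pm\big(1-\tfrac12\varphi^{(3)}(0)\big)\sqrt q .$$
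The result follows from (6). ∎
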